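# The exact last-iterate rate of an anchored single projection method with a non-quadratic separable Bregman distance

Claude

*Autonomous unpublished manuscript*

**Abstract** Okeke, Bello and Oyewole proved strong convergence of an anchored Tseng method with a Bregman distance. We determine its worst-case residual after $N$ iterations with constant step-size on monotone Lipschitz problems, relative to the initial distance and uniformly in the dimension. The kernel is any non-quadratic separable $C^3$ function with second derivative bounded above and away from zero. The anchor weights $\alpha_n\gtrsim 1/n$ decrease regularly. The worst case then has exact order $\sqrt{\alpha_N}+1/(N\alpha_N)$. Thus the usual weights $1/(n+1)$ give no uniform rate at all, and the best regular weights give $N^{-1/3}$. The lower bound already holds for unconstrained cocoercive problems, on which the Euclidean method with weights $1/(n+1)$ and a small step-size has rate $O(N^{-1/2})$. As an application, the Bregman version of the extra anchored gradient method has no uniform rate for any of these kernels.

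**Keywords** Variational inequalities · Bregman distance · Halpern iteration · Single projection · Lower bounds

**Mathematics Subject Classification** 65K15 · 47J25 · 90C33 · 90C60

## 1 Introduction

Let $C\subset\mathbb R^m$ be nonempty, closed and convex, and let $\mathcal A:\mathbb R^m\to\mathbb R^m$. The variational inequality problem (VIP) asks for $x^*\in C$ such that

$$\langle \mathcal Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.1}$$

Its solution set is written $Sol(C,\mathcal A)$.

The extragradient method [11] solves monotone Lipschitz VIPs with two projections per iteration, and Tseng's method [16] needs only one. A Bregman version of the latter was studied in [9]. Okeke, Bello and Oyewole [13] combined it with a Halpern anchor [8] as follows.

**Algorithm 1.1** ([13, Algorithm 3.2]). *Let $f$ be $\varrho$-strongly convex. Choose $x_1$, $u$, $\rho_1>0$ and $\delta\in(0,\varrho)$.*

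*Step 1: Compute $y_n=Proj^f_C\big(\nabla f^*(\nabla f(x_n)-\rho_n\mathcal Ax_n)\big)$. Stop if $y_n=x_n$.*

*Step 2: Compute $z_n=\nabla f^*\big(\nabla f(y_n)-\rho_n(\mathcal Ay_n-\mathcal Ax_n)\big)$ and $\rho_{n+1}=\min\{\rho_n,\ \delta\|x_n-y_n\|/\|\mathcal Ax_n-\mathcal Ay_n\|\}$, where division by zero gives $+\infty$.*

*Step 3: Compute $x_{n+1}=\nabla f^*\big(\delta_n\nabla f(x_n)+(1-\delta_n)(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(z_n))\big)$.*

They established strong convergence for pseudomonotone problems in reflexive Banach spaces, without a rate. Their experiments take $\alpha_n=1/(n+1)$ and compare the Euclidean, Kullback–Leibler and Itakura–Saito distances in growing dimension. We ask which dimension-free rate can be added to their theorem, and whether the distance matters.

Euclidean theory suggests a good rate. Weights of order $1/n$ give residual $O(1/N)$ for nonexpansive mappings [12, 15], and they accelerate methods for monotone problems [3, 5, 17]. A standard example is the following scheme.

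**Algorithm 1.2.** *Let $x_1=u$ and $\beta_n=1/(n+1)$. Compute*

$$\begin{aligned}\nabla f(y_n)&=(1-\beta_n)\nabla f(x_n)+\beta_n\nabla f(u)-\rho\mathcal Ax_n,\\ \nabla f(x_{n+1})&=(1-\beta_n)\nabla f(x_n)+\beta_n\nabla f(u)-\rho\mathcal Ay_n.\end{aligned}$$

For $f=\frac12\|\cdot\|^2$ this is the extra anchored gradient method of Yoon and Ryu [17]. For small $\rho$ it satisfies $\|\mathcal Ax_N\|=O(\|u-x^*\|/N)$.

For other distances, Azizian et al. [1] related local rates of Bregman methods to the behaviour of the kernel at the solution. The closest negative result we know is due to Cai et al. [2]: optimistic follow-the-regularized-leader has no game-independent last-iterate rate. Their methods have no anchor, and their examples rely on the boundary of the simplex.

We prove that, for every non-quadratic separable kernel and all parameters satisfying Assumption 3.1, the worst relative residual of Algorithm 1.1 on monotone problems has exact order

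$$\sqrt{\alpha_N}+\frac1{N\alpha_N}.$$

No boundary is involved: every coordinate of every iterate in our examples stays in an arbitrarily short interval. The mechanism is that, for a non-quadratic kernel, coordinates which move out quickly and return slowly create slack in the monotonicity inequalities. We use this slack to accelerate a slow motion of the iterates while losing only a bounded fraction of its energy.

## 2 Preliminaries

Norms on $\mathbb R^m$ are Euclidean. For a differentiable $\varrho$-strongly convex $f$, let $\phi_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The point $Proj_C^f(x)$ minimizes $\phi_f(\cdot,x)$ over $C$. We use the standard relations

$$\phi_f(p,z)-\phi_f(p,x)=\phi_f(y,z)-\phi_f(y,x)+\langle\nabla f(x)-\nabla f(z),p-y\rangle,\tag{2.1}$$

$$\frac\varrho2\|x-y\|^2\le\phi_f(y,x)\le\frac1{2\varrho}\|\nabla f(x)-\nabla f(y)\|^2.\tag{2.2}$$

The function $V_p(\xi)=\phi_f(p,\nabla f^*(\xi))$ is convex, with gradient $\nabla f^*(\xi)-p$.

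**Definition 2.1** A mapping $Q$ is *$K$-cocoercive* if $\langle Qx-Qy,x-y\rangle\ge K\|Qx-Qy\|^2$ for all $x,y$ in its domain. It is then monotone and $1/K$-Lipschitz.

**Lemma 2.2** (see [14]) *A $K$-cocoercive mapping from a subset of $\mathbb R^m$ into $\mathbb R^m$ has a $K$-cocoercive extension to $\mathbb R^m$.*

This is Kirszbraun's theorem [10] applied to the nonexpansive mapping $I-2KQ$.

## 3 Main result

**Assumption 3.1**

(B1) $f(x)=\sum_{i=1}^mh(x_i)$, where $h\in C^3(\mathbb R)$ and $0<\varrho\le h''\le\bar\varrho<\infty$.

(B2) $\mathcal A$ is monotone and $L$-Lipschitz on $\mathbb R^m$, and $Sol(C,\mathcal A)\neq\emptyset$.

(B3) $\rho_1=\rho\le\delta/L$, so that $\rho_n=\rho$ for all $n$. Also $\delta_n\ge0$ and $\sup\delta_n<1$.

(B4) $\alpha_n\in(0,1)$, $\inf n\alpha_n>0$, and $c_1/n\le1-\alpha_{n+1}/\alpha_n\le c_2/n$ for some $c_1,c_2>0$.

Fix $h$, $L$ and the parameters, and define

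$$R_N=\sup\frac{\|x_N-y_N\|}{D},\qquad D=\max\{\|x_1-x^*\|,\|u-x^*\|\}.$$

The supremum runs over all $m$, $C$, $\mathcal A$, $x_1$, $u$ and $x^*\in Sol(C,\mathcal A)$ with $D>0$. The residual is taken to be zero after termination.

Throughout, $N$ is large. The constants $c>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed data. Put

$$\beta_n=(1-\delta_n)\alpha_n,\qquad\theta_n=(1-\delta_n)(1-\alpha_n),\qquad\kappa_n=\beta_n/\theta_n,\qquad K=1/(\rho L).$$

Then $\theta_0:=\inf\theta_n>0$, $\beta_n\asymp\kappa_n\asymp\alpha_n$ and $\kappa_n-\kappa_{n+1}\asymp\alpha_n/n$. Moreover $\alpha_n\to0$, and $\alpha_n\asymp\alpha_N$ for $N/4\le n\le2N$.

We begin with the upper bound, which uses the classical comparison with the regularization path.

**Lemma 3.2** *Under Assumption 3.1, $R_N\lesssim\sqrt{\alpha_N}+1/(N\alpha_N)$.*

*Proof* Let $\mathcal B=\rho\mathcal A+N_C$, where $N_C$ is the normal cone. By Steps 1 and 2, $g_n:=\nabla f(x_n)-\nabla f(z_n)\in\mathcal By_n$. By (2.2), $\phi_f(y_n,z_n)\le(\rho L/\varrho)^2\phi_f(y_n,x_n)$. So (2.1) gives, for every $p$,

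$$\phi_f(p,z_n)\le\phi_f(p,x_n)-c\|x_n-y_n\|^2-\langle g_n,y_n-p\rangle.\tag{3.1}$$

Taking $p=x^*$ and using convexity of $V_p$, we get

$$\phi_f(x^*,x_{n+1})\le(1-\beta_n)\phi_f(x^*,x_n)+\beta_n\phi_f(x^*,u)-c\|x_n-y_n\|^2.\tag{3.2}$$

Hence $x_n$ and $y_n$ stay within $O(D)$ of $x^*$.

Let $p_n$ be the unique solution of $\kappa_n(\nabla f(u)-\nabla f(p_n))\in\mathcal Bp_n$. Monotonicity of $\mathcal B$ and (B1) give $\|p_n-x^*\|\lesssim D$ and

$$\|p_{n+1}-p_n\|\lesssim D(\kappa_n-\kappa_{n+1})/\kappa_n\lesssim D/n.$$

The gradient inequality for $V_p$ gives

$$\phi_f(p,x_{n+1})\le\delta_n\phi_f(p,x_n)+\theta_n\phi_f(p,z_n)+\beta_n\langle\nabla f(u)-\nabla f(p),x_{n+1}-p\rangle.$$

Take $p=p_n$ and insert (3.1). By monotonicity, $\theta_n\langle g_n,y_n-p_n\rangle\ge\beta_n\langle\nabla f(u)-\nabla f(p_n),y_n-p_n\rangle$. Also $\|x_{n+1}-y_n\|\lesssim\|x_n-y_n\|+\beta_nD$. Young's inequality therefore yields, with $S_n=\phi_f(p_n,x_n)$,

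$$\phi_f(p_n,x_{n+1})\le(1-\beta_n)S_n-c\|x_n-y_n\|^2+O(\beta_n^2D^2).\tag{3.3}$$

Replacing $p_n$ by $p_{n+1}$ increases the left side by at most $O\big(\phi_f(p_n,x_{n+1})^{1/2}D/n+D^2/n^2\big)$. Thus

$$S_{n+1}\le(1-\beta_n/2)S_n+O\big(\beta_n^2+1/(\beta_nn^2)\big)D^2.$$

Iterating from $\lceil N/2\rceil$ gives $S_N\lesssim\big(e^{-cN\alpha_N}+\alpha_N+(N\alpha_N)^{-2}\big)D^2$. Now apply (3.3) with $n=N$. □

For the lower bound, suppose that $h$ is not quadratic, and fix $\bar x$ with $h'''(\bar x)\ne0$. For a small $\iota\neq0$ of suitable sign, the function

$$X(w)=\iota^{-1}\big[(h')^{-1}(h'(\bar x)+\iota w)-\bar x\big]$$

satisfies $X(0)=0$, $X'\asymp1$ and $X''\asymp1$ on $[-4,4]$.

We shall prescribe a run first and find the operator afterwards. Let $I=\{n,\hat n:1\le n\le N\}\cup\{*\}$, where the indices $n,\hat n,*$ stand for $x_n,y_n,x^*$. Put $|n|=|\hat n|=n$ and $|*|=-\infty$. A pair $\{l,\hat n\}$ is called *mixed*.

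**Definition 3.3** A *trace* consists of a finite measure $\mu$ and measurable functions $\bar u$, $w_j$, $q_j$ ($j\in I$) with values in $[-2,2]$, such that $w_*=q_*=0$ and

$$w_{\hat n}=w_n-q_n,\qquad w_{n+1}=(1-\beta_n)w_n+\beta_n\bar u-\theta_nq_{\hat n}.\tag{3.4}$$

With norms in $L^2(\mu)$, its *size* is $\|w_1\|^2+\|\bar u\|^2$ and its *output* is $\|q_N\|^2$. Its *margins* are

$$M(j,k)=\int\Big[(q_j-q_k)\big(X(w_j)-X(w_k)\big)-K(q_j-q_k)^2\Big]d\mu,\qquad j\ne k.$$

We add traces by taking disjoint unions, and multiply them by positive numbers by scaling $\mu$. Size, output and margins are linear under these operations.

**Lemma 3.4** *Let a trace have positive size and output. Suppose that each margin is positive or has an everywhere nonnegative integrand. Then there is a problem with $C=\mathbb R^m$ and $\mathcal A$ $(1/L)$-cocoercive for which*

$$\|x_N-y_N\|^2\asymp\|\mathcal Ax_N\|^2\gtrsim D^2\cdot\text{output}/\text{size}.$$

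*Proof* Only finitely many integrals are involved. We can approximate them simultaneously by replacing $\mu$ with a finitely supported measure having rational weights. This keeps all margins nonnegative. After clearing denominators and repeating atoms, $\mu$ is counting measure on $m$ points, and the ratio of output to size is almost unchanged.

Define points $\bar x+\iota X(w_j)\in\mathbb R^m$ coordinatewise, and prescribe the value $\iota q_j$ for $\rho\mathcal A$ there. The margins show that this is well defined and $K$-cocoercive. Extend it by Lemma 2.2, and put $u=\bar x+\iota X(\bar u)$. By (3.4), the prescribed points are the iterates $x_n,y_n$ and a zero $x^*$ of $\mathcal A$.

To exclude early termination, append one coordinate with $\bar u=w_1=1$ and $q_j=\lambda w_j$, where $\lambda>0$ is small. Its margins are nonnegative and all its $q_n$ are positive. Its size is negligible if the other atoms are repeated often enough. The estimate follows from $X'\asymp1$. □

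Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,1)$ and $\chi(s)+\chi(1-s)=1$. For $\Lambda\in\{1,2,4,\dots\}$ put

$$W_\Lambda(s)=\chi(s)-\chi\big((s-1)/\Lambda\big).$$

This profile rises in time $1$ and falls in time $\Lambda$. For $\tau>0$ define

$$\psi_\Lambda(\tau)=-\int_{\mathbb R}\big[W_\Lambda'(s+\tau)-W_\Lambda'(s)\big]\big[X(W_\Lambda(s+\tau))-X(W_\Lambda(s))\big]ds.$$

The next lemma is the only place where $X''>0$ is needed. Identity (3.6) is a form of the relative entropy identity for conservation laws [4, 6].

**Lemma 3.5** *We have $\psi_1=0$, and $\psi_\Lambda(\tau)=0$ for $\tau\ge2\Lambda$. There is $\gamma\in(0,1/4]$ such that, for all $\tau>0$ and $\varepsilon\in(0,1]$,*

$$\sum_{\Lambda\ge2}(\Lambda^{-4\gamma}-\varepsilon^{2\gamma})_+\,\psi_\Lambda(\tau)\ge\big(\bar\tau^{-4\gamma}-O(\varepsilon^{2\gamma})\big)d^2,\tag{3.5}$$

*where $d=\min\{1,\tau\}$ and $\bar\tau=\max\{1,\tau\}$.*

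*Proof* Write $W=W_\Lambda$. Since $\int W'X(W)=0$,

$$\psi_\Lambda(\tau)=\int W'(s)\big[X(W(s+\tau))+X(W(s-\tau))\big]ds.$$

This vanishes for $\tau\ge2\Lambda$ because the supports are disjoint. It vanishes for $\Lambda=1$ because $W_1$ is even about $s=1$. In the definition of $\psi_\Lambda$, the first bracket is $O(d)$ in $L^1$ and the second is $O(d)$ uniformly. Hence $|\psi_\Lambda(\tau)|\lesssim d^2$.

Let $F(w)=\int_0^wX$, $a=W(s)$ and $b=W(s+\tau)$. The $s$-derivative of $F(b)-F(a)-X(a)(b-a)$ has integral zero, which gives

$$\psi_\Lambda(\tau)=\int W'(s)\big[X(b)-X(a)-X'(a)(b-a)\big]ds.\tag{3.6}$$

The bracket is $\asymp(b-a)^2$. The region $s\ge1$ therefore contributes at least $-O(\tau^2/\Lambda^2)$. On $[0,1]$ the integrand is nonnegative, and on $[1/4,1/2]$ we have $b-a\ge cd-O(\tau/\Lambda)$. Since $\tau=d\bar\tau$, there are constants $H\ge2$ and $c_3>0$ such that $\psi_\Lambda(\tau)\ge c_3d^2$ whenever $\Lambda\ge H\bar\tau$.

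Negative terms in (3.5) thus require $\bar\tau/2<\Lambda<H\bar\tau$. Their sum is at least $-c_4\bar\tau^{-4\gamma}d^2$, with $c_4$ independent of $\gamma\le1/4$. Choose an integer $l$ with $c_3l/2\ge c_4+1$, and then $\gamma$ with $(2^lH)^{-4\gamma}\ge1/2$. The first $l$ terms with $\Lambda\ge H\bar\tau$ sum to at least $c_3l(\bar\tau^{-4\gamma}/2-\varepsilon^{2\gamma})d^2$. This proves (3.5). □

Put $T=\lfloor(\inf_n n\alpha_n)/(8\alpha_N)\rfloor$, so that $T\asymp1/\alpha_N$ and $T\le N/8$. Call a pair $\{j,k\}$ *late* if $\max\{|j|,|k|\}>N-T$. Set

$$\omega(j,k)=\frac1T\min\Big\{1,\frac{(1+||j|-|k||)^2}{T^2}\Big\}$$

for late pairs, and $\omega(j,k)=0$ otherwise. The main construction shows that a small deficit in the margins permits a large residual.

**Lemma 3.6** *There is a trace with size $0$, output $\gtrsim1$ and $M\ge-O(\omega)$, such that $w_j=q_j=0$ for $|j|\le N-T$.*

*Proof* We use two large constants, first $B$ and then $\sigma_0$. Until $\sigma_0$ is fixed, implied constants are independent of it unless it appears as a subscript.

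**Step 1: An accelerating curve.** Let $S=T^{1/4}$. On $[\sigma_0,S-\sigma_0]$ put

$$\varepsilon(\sigma)=\frac1\sigma+\frac1{S-\sigma},\qquad v(\sigma)=\frac{\sigma^2}{S^2(S-\sigma)^2}.$$

Then $1/\varepsilon$ is $1$-Lipschitz, $v'=2\varepsilon v$, and

$$\varepsilon\le2/\sigma_0,\qquad v\le\varepsilon^2,\qquad 1/T\le v\varepsilon^2.\tag{3.7}$$

Extend $\varepsilon$ and $v$ as constants to $\sigma<\sigma_0$.

Let $t_1=0$ and $t_{n+1}=t_n+\theta_n$. For $t\le t_N+2$ define $\sigma_t$ by $\dot\sigma_t=v(\sigma_t)$ and $\sigma_{t_N+2}=S-\sigma_0$. Write $v_t=v(\sigma_t)$ and $\varepsilon_t=\varepsilon(\sigma_t)$. Since $1/v\le T/\sigma^2$, the passage from $\sigma_0$ to $S-\sigma_0$ takes time at most $T/\sigma_0$.

The measure space consists of the pairs $(\Lambda,\xi)$ with $\xi\in[2\sigma_0,S-\sigma_0]$. The densities in $\xi$ are

$$\mu_1(\xi)=1+\int_\xi^{S-\sigma_0}\varepsilon^{1+\gamma},\qquad\mu_\Lambda(\xi)=B\varepsilon(\xi)\big(\Lambda^{-4\gamma}-\varepsilon(\xi)^{2\gamma}\big)_+\quad(\Lambda\ge2).$$

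For large $\sigma_0$ we have $1\le\mu_1\le2$. For $\Lambda\ge2$ we have $|\mu_\Lambda'|\lesssim\varepsilon^2$, and $\mu_\Lambda(\xi)>0$ forces $\Lambda<\varepsilon(\xi)^{-1/2}\le\sqrt\xi$. In that case $\varepsilon$ and $v$ change by bounded factors within distance $4\Lambda$ of $\xi$.

Define $w(t)(\Lambda,\xi)=W_\Lambda(\sigma_t-\xi)$ and $X_t=X(w(t))$. The support of $w(t)$ has measure $O(1)$, and the derivatives of the profiles are bounded uniformly in $\Lambda$. Hence

$$\|w^{(r)}(t)\|\lesssim v_t^r\quad(0\le r\le3),\qquad\|X_t^{(r)}\|\lesssim v_t^r\quad(0\le r\le2).\tag{3.8}$$

The family $\Lambda=1$ gives $\|\dot w(t)\|\gtrsim v_t$ when $\sigma_t\ge3\sigma_0$.

**Step 2: Monotonicity along the curve.** For $s<t$ put $\tau=\sigma_t-\sigma_s$ and $d=\min\{1,\tau\}$. We claim that

$$\Phi:=-\langle\dot w(t)-\dot w(s),X_t-X_s\rangle\ge c\,v_t\varepsilon_t^{1+\gamma}d^2-O_{\sigma_0}\Big(\frac1T\min\Big\{1,\frac{(t-s)^2}{T^2}\Big\}\Big).\tag{3.9}$$

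First let $\sigma_s\ge3\sigma_0$. Because $\Lambda\le\sqrt\xi$ on the support of $\mu$, the cutoff at $\xi=2\sigma_0$ plays no role. Let $\Phi_\Lambda$ be the contribution of the family $\Lambda$.

If $\tau\ge2\Lambda$, the supports at times $s$ and $t$ are disjoint. Integration by parts gives $\Phi_\Lambda=e_\Lambda(s)+e_\Lambda(t)$, where

$$e_\Lambda(t)=-v_t\int F(W_\Lambda(r))\,\mu_\Lambda'(\sigma_t-r)\,dr.$$

Only values $\Lambda\lesssim\varepsilon_t^{-1/2}$ contribute, and $|e_\Lambda(t)|\lesssim v_t\varepsilon_t^2\Lambda$ for $\Lambda\ge2$. Therefore

$$e_1(t)\gtrsim v_t\varepsilon_t^{1+\gamma},\qquad\sum_{\Lambda\ge2}|e_\Lambda(t)|\lesssim v_t\varepsilon_t^{3/2},\tag{3.10}$$

and likewise at $s$.

If $\tau<2\Lambda$ and $\Lambda\ge2$, then $\Phi_\Lambda$ and $\mu_\Lambda(\sigma_s)$ both vanish unless $\Lambda\lesssim\varepsilon_s^{-1/2}$. In the latter case, replace $\mu_\Lambda(\xi)$ by $\mu_\Lambda(\sigma_s)$ and $v_t$ by $v_s$ in the integral. These quantities change by $O(\varepsilon_s^2\Lambda)$ and $O(v_s\varepsilon_s\tau)$ respectively. Using the $L^1$ and uniform bounds from Lemma 3.5, together with $\int|W_\Lambda'|=2$ and $\tau\le2\Lambda d$, we obtain

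$$\Phi_\Lambda=v_s\mu_\Lambda(\sigma_s)\psi_\Lambda(\tau)+O(v_s\varepsilon_s^2\Lambda d^2).$$

Summing both cases over dyadic $\Lambda$ and applying (3.5) gives

$$\sum_{\Lambda\ge2}\Phi_\Lambda\ge\Big[Bv_s\varepsilon_s\bar\tau^{-4\gamma}-O\big(v_s\varepsilon_s^{1+2\gamma}+v_t\varepsilon_t^{1+2\gamma}\big)\Big]d^2.\tag{3.11}$$

If $\tau<2$, the same replacement and $\psi_1=0$ give $\Phi_1=O(v_s\varepsilon_sd^2)$, with a constant independent of $B$. Fix $B$ so that the first term of (3.11) exceeds this bound by $2v_s\varepsilon_sd^2$. Then $\Phi\ge v_s\varepsilon_sd^2$ for large $\sigma_0$. If $\tau\ge2$, then $\Phi_1=e_1(s)+e_1(t)$, which by (3.10) dominates the error in (3.11) for large $\sigma_0$. In both cases (3.9) follows.

Now let $\sigma_s<3\sigma_0$, and note that $v=O_{\sigma_0}(1/T)$ on $(-\infty,4\sigma_0]$. If $\sigma_t\le4\sigma_0$, then (3.8) gives $|\Phi|\lesssim v_td^2$, and $d\le\min\{1,v_t(t-s)\}$. This proves (3.9). If $\sigma_t>4\sigma_0$, then $w(s)$ and $w(t)$ have disjoint supports and $T=O_{\sigma_0}(t-s)$. By (3.8) and (3.10), $\Phi\ge cv_t\varepsilon_t^{1+\gamma}-O(v_s)$, which again proves (3.9).

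**Step 3: Sampling.** Put $\bar u=0$, $w_n=w(t_n)$ and $s_n=t_n+\theta_n/2$. Define

$$q_{\hat n}=\frac{(1-\beta_n)w(t_n)-w(t_{n+1})}{\theta_n}=-\dot w(s_n)-\kappa_nw(t_n)+O(v_{s_n}^3).\tag{3.12}$$

Assign times $\pi(n)=t_n$ and $\pi(\hat n)=t_n+1$. Give $\hat n$ the label $\ell(\hat n)=n$. Give $n$ a label $\ell(n)=l$ minimizing $|\pi(\hat l)-\pi(n)|$, so that $l\le n$, and set

$$q_n=q_{\hat l},\qquad w_{\hat n}=w_n-q_n.$$

For large $\sigma_0$ and $N$ this is a trace. It vanishes for $|j|\le N-T$, because $T/\sigma_0<\theta_0(T-1)$. For $n>N-T$ we have $\kappa_n\lesssim1/T$ and $\kappa_n-\kappa_{n+1}\lesssim1/T^2$. Taylor's formula gives

$$X(w_j)=X_{\pi(j)}+O(v_{\pi(j)}^2+1/T).\tag{3.13}$$

Indices with the same label have the same $q$, so their integrand vanishes. Suppose that $\ell(j)<\ell(k)$. Put $s=s_{\ell(j)}$, $t=s_{\ell(k)}$ and $E=v_t^2+1/T$. By the choice of labels,

$$t-s\ge\theta_0,\qquad\pi(k)-\pi(j)\ge\theta_0/2,\qquad|\pi(j)-s|\le2,\qquad|\pi(k)-t|\le2.$$

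In particular $d\gtrsim v_t$. Also $d\ge\min\{1,(t-s)/T\}$, since $v\ge1/T$. So (3.8) and (3.12) give

$$q_k-q_j=-(\dot w(t)-\dot w(s))+O(Ed),\qquad\|\dot w(t)-\dot w(s)\|\lesssim v_td,\qquad\|X_t-X_s\|\lesssim d.$$

If $d<1$, let $r=(\pi(k)-\pi(j))/(t-s)\asymp1$. By (3.8), the divided differences of $X_\cdot$ over $[\pi(j),\pi(k)]$ and over $[s,t]$ differ by $O(v_t^2)$, and $v_t(t-s)\lesssim d$. If $d=1$, let $r=1$ and use the bound on $\dot X$. In both cases (3.13) yields

$$X(w_k)-X(w_j)=r(X_t-X_s)+O(Ed/v_t).$$

Since $E\le2v_t\varepsilon_t^2$ by (3.7), we conclude that

$$M(j,k)\ge r\Phi-O(Ed^2)\ge r\Phi-O(v_t\varepsilon_t^2d^2).$$

Fix $\sigma_0$ so large that the first term of (3.9) absorbs this error. Then $M(j,k)\ge-O(\omega(j,k))$. The index $*$ carries the same data as the index $1$, so pairs containing it are covered too. Finally, $v(S-\sigma_0)\asymp\sigma_0^{-2}$, so (3.12) gives $\|q_N\|\gtrsim\sigma_0^{-2}$. □

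It remains to cover the deficit $\omega$. There are two ways to do so, one for each term of the rate. The second builds on the observation in [7] that the extragradient operator of a cocoercive mapping need not be cocoercive.

**Lemma 3.7**

(i) *There is a trace with size $\asymp1$, $w_1=\bar u$, nonnegative integrands and $M\gtrsim(T/N)^2\omega$.*

(ii) *If $T\le N^{2/3}$, there is a trace with size $\asymp1$, positive margins and $M\gtrsim\omega/T$.*

*Proof* For small $\lambda>0$, consider the one-point trace with $\bar u=w_1=1$ and $q_j=\lambda w_j$. Its margins are $\gtrsim\lambda(w_j-w_k)^2$. Write $P_n=w_n$ and $\lambda'=\lambda(1-\lambda)$. Then $w_{\hat n}=(1-\lambda)P_n$ and

$$P_n-P_{n+1}=\eta_n(P_n-P_n^*),\qquad\eta_n=\beta_n+\theta_n\lambda',\qquad P_n^*=\frac{\kappa_n}{\kappa_n+\lambda'}.\tag{3.14}$$

The gaps $\Delta_n=P_n-P_n^*$ satisfy $\Delta_{n+1}=(1-\eta_n)\Delta_n+P_n^*-P_{n+1}^*$. They are positive, so $P_n$ is positive and strictly decreasing. We use two values of $\lambda$.

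The *slow trace* has $\lambda=1/T$. On $[N/4,N]$ we have $\eta_n\asymp1/T$, $P_n^*\asymp1$ and $P_n^*-P_{n+1}^*\asymp1/N$. Summing the last $T$ contributions to $\Delta_n$ gives $\Delta_n\gtrsim T/N$ on $[N/2,N]$. Hence

$$P_n-P_{n+1}\gtrsim1/N\qquad(N/2\le n\le N).\tag{3.15}$$

The *stiff trace* has a fixed small $\lambda$ with $P_l\ne(1-\lambda)P_n$ for all $l,n$. Such a $\lambda$ exists because each difference is a polynomial in $\lambda$ that equals $1$ at $\lambda=1$. All margins of this trace are positive. Here $\eta_n\gtrsim1$, so $\Delta_n=o(\alpha_n)$ and $P_n\sim\alpha_n/\lambda'$. Consequently, for a small $c_5>0$ and any fixed $H$,

$$M(l,\hat n)\gtrsim T^{-2}\quad\text{if }|l-n|\le H,\ \text{ or if }l,n\ge N/2\text{ and }|l-n|\le c_5N.\tag{3.16}$$

(i) Add the slow and stiff traces. By (3.15) and $P_n\gtrsim1$, the slow trace gives the required bound for late pairs that are not mixed. For a late mixed pair it has $|w_l-w_{\hat n}|\ge c|l-n|/N-1/T$. This suffices when $|l-n|>c_5N$. Otherwise its margin is at least $c(l-n)^2/(TN^2)-O(T^{-3})$, and adding (3.16) finishes the proof.

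(ii) Temporarily replace $X(w)$ by $X'(0)w$, and regard a complex-valued trace as two real traces. Up to the factor $X'(0)$, the integrand becomes

$$\operatorname{Re}\big[(q_j-q_k)\overline{(w_j-w_k)}\big]-K'|q_j-q_k|^2,\qquad K'=K/X'(0).$$

Fix $\zeta=a(1+i)$ with $0<a\le\min\{1/4,1/(4K')\}$. Let $\nu$ be uniformly distributed on $[\nu_0,2\nu_0]$, where $\nu_0$ is small. Until it is fixed, we display the dependence of the estimates on $\nu_0$. Put $\bar u=0$ and

$$q_n=\zeta w_n,\qquad q_{\hat n}=\Big(\frac{a\nu}{1-a}+r_n-i\nu\Big)w_{\hat n},$$

with real $r_n$ to be chosen. Then (3.4) says that $w_{\hat n}=(1-\zeta)w_n$ and $w_{n+1}=G_nw_n$, where

$$G_n=1-\beta_n+i\theta_nb\nu-\theta_nr_n(1-\zeta),\qquad b=1-a+\frac{a^2}{1-a}.$$

If $r_n=0$, then $|G_n|\ge\theta_0$ for all $n$, and $|G_n|\ge1+c\nu_0^2$ for all large $n$.

Let $n_1=N-T$. Take $r_n=0$ for $n<n_1$. For $n\ge n_1$, let $r_n$ be the small positive root of $|G_n|=1$. Near this root, $\partial_{r_n}|G_n|^2\asymp-1$ and $\partial_\nu|G_n|^2=O(\nu_0)$. Hence $r_n=O(\nu_0^2)$ and $dr_n/d\nu=O(\nu_0)$. It follows that $d(\arg G_n)/d\nu\asymp1$ for every $n$. Normalize by $w_{n_1}=1$. For large $N$ we have $|w_n|\le1$ for all $n$, with equality for $n\ge n_1$.

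Let $l<n$ and $n\ge n_1$. Then $|w_l-w_n|\ge|\sin\arg(w_n/w_l)|$, and this argument has $\nu$-derivative $\asymp n-l$. A change of variables gives

$$\|w_l-w_n\|^2\gtrsim\nu_0^2.\tag{3.17}$$

For any $l<n$, the pair $\{l,n\}$ has margin $\gtrsim\|w_l-w_n\|^2$. For the pair $\{\hat l,\hat n\}$, note that

$$2\operatorname{Re}\big[(r_nw_n-r_lw_l)\overline{(w_n-w_l)}\big]=(r_n+r_l)|w_n-w_l|^2+(r_n-r_l)(|w_n|^2-|w_l|^2)\ge0.$$

Its margin is therefore at least $(c\nu_0-O(\nu_0^2))\|w_l-w_n\|^2-O(\nu_0^4)$, and the last term is absent if $n<n_1$. Fix $\nu_0$ small. By (3.17), both kinds of pairs have nonnegative margins, which are $\gtrsim1$ for late pairs. The pairs $\{*,n\}$ and $\{*,\hat n\}$ have margin $\gtrsim\|w_n\|^2$.

Consider a mixed pair with iteration numbers $l\le n$. Suppose that $l<\min\{n,n_1\}-H$, where $H$ is a large constant. Exponential growth then makes $|w_l/w_n|$ uniformly small. Comparison with the corresponding pair containing $*$ shows that the margin is $\gtrsim\|w_n\|^2$. Every other mixed pair has margin at least $-O(1)$ and is covered by (3.16), since $T=o(N)$.

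Multiply the trace just constructed by a small multiple of $T^{-2}$ and add the stiff trace. All margins become positive, and late margins are $\gtrsim T^{-2}\ge\omega/T$.

To restore $X$, multiply the functions of the complex trace by $\epsilon$ and its measure by $\epsilon^{-2}$. The size is unchanged. As $\epsilon\to0$, the finitely many true margins converge to the linearized ones, so a small $\epsilon$ suffices. □

We can now determine the rate.

**Theorem 3.8** *Suppose that Assumption 3.1 holds and $h$ is not quadratic. Then, for all sufficiently large $N$,*

$$R_N\asymp\sqrt{\alpha_N}+\frac1{N\alpha_N}.$$

*The lower bound holds already for $C=\mathbb R^m$ and $(1/L)$-cocoercive $\mathcal A$. The bound $R_N\gtrsim1/(N\alpha_N)$ holds with the further restriction $x_1=u$. In particular, $R_N\to0$ if and only if $N\alpha_N\to\infty$, and always $R_N\gtrsim N^{-1/3}$.*

*Proof* The upper bound is Lemma 3.2.

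Multiply the trace of Lemma 3.6 by a small multiple of $(T/N)^2$ and add the trace of Lemma 3.7(i). Late pairs have positive margins, and all other pairs have nonnegative integrands. Lemma 3.4 gives $R_N\gtrsim T/N\asymp1/(N\alpha_N)$, with $x_1=u$. It remains to prove $R_N\gtrsim T^{-1/2}$.

**Case 1:** $T>N^{2/3}$. Then $T/N>T^{-1/2}$, and we are done.

**Case 2:** $T\le N^{2/3}$. Multiply the trace of Lemma 3.6 by a small multiple of $1/T$, add the trace of Lemma 3.7(ii), and apply Lemma 3.4.

The last assertions follow from $\alpha_N\to0$ and from minimizing $\sqrt\alpha+1/(N\alpha)$ over $\alpha>0$. □

**Remark 3.9** The examples satisfy (A1)–(A5) of [13], so the lower bound also applies to the pseudomonotone class considered there. The example depends on $N$, and neither its dimension nor $D$ is bounded as $N$ grows. We make no claim for a fixed dimension, for bounded $D$, or for weights outside (B4), such as restarted ones.

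The absence of a rate for weights of order $1/n$ is caused by the kernel, as the next result shows.

**Proposition 3.10** *Let Assumption 3.1 hold with $h(x)=x^2/2$ and $\alpha_n\asymp1/n$. If $\rho L$ is sufficiently small in terms of $\theta_0$, then $\|x_N-y_N\|\lesssim D/\sqrt N$ whenever $C=\mathbb R^m$ and $\mathcal A$ is $(1/L)$-cocoercive.*

*Proof* Put $a_n=\rho\mathcal Ax_n=x_n-y_n$ and $b_n=\rho\mathcal Ay_n$. Then $x_{n+1}=x_n-\theta_nb_n+e_n$ with $\|e_n\|\lesssim D/n$. Let $k=\lceil2/\theta_0\rceil$ and

$$Z_n=\|a_n-b_n\|^2+\|a_{n+1}-a_n\|^2,\qquad U_n=\sum_{l=n}^{n+k-1}(Z_l+\|e_l\|^2).$$

The constants in the next three displays depend only on $\theta_0$. Cocoercivity at $(x_n,x_{n+1})$ and at $(x_n,y_n)$ gives

$$2KZ_n\le2\|a_n\|^2-\|a_{n+1}\|^2-\|b_n\|^2+O(U_n).$$

With $\Theta=\sum_{l=n}^{n+k-1}\theta_l\ge2$, we have

$$x_{n+k}-y_n=-(\Theta-1)b_n+O(U_n^{1/2}),\qquad a_{n+k}-b_n=O(U_n^{1/2}).$$

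Monotonicity at $(x_{n+k},y_n)$ thus gives $\|a_{n+k}\|^2\le\|b_n\|^2+O(U_n)$. Hence

$$2KZ_n\le2\|a_n\|^2-\|a_{n+1}\|^2-\|a_{n+k}\|^2+O(U_n).$$

Sum over $j\le n<N$, where $N/2\le j<N$. For large $K$, the left side absorbs all terms $Z_l$ with $l<N$. Lipschitz continuity gives $Z_l\lesssim K^{-2}(\|a_l\|^2+\|e_l\|^2)$, and so $\|a_{l+1}\|\lesssim\|a_l\|+\|e_l\|$. The remaining terms $Z_N,\dots,Z_{N+k-2}$ are therefore absorbed by $\|a_N\|^2/2$, up to $O(D^2/N^2)$. We obtain

$$\|a_N\|^2\lesssim\|a_j\|^2+D^2/N.$$

Summing (3.2) shows that some such $j$ has $\|a_j\|^2\lesssim D^2/N$. □

## 4 Application

### 4.1 Application to the extra anchored gradient method

**Theorem 4.1** *Let $h$ satisfy (B1) and not be quadratic, and let $\rho,L>0$. There is $c>0$ with the following property. For every large $N$ there are a dimension $m$, a $(1/L)$-cocoercive $\mathcal A$ on $\mathbb R^m$ with a zero $x^*$, and a point $u\ne x^*$, such that Algorithm 1.2 satisfies*

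$$\|\mathcal Ax_N\|\ge c\|u-x^*\|.$$

*Proof* Take $\theta_n=1$, $\kappa_n=\beta_n$ and $T=\lfloor N/8\rfloor$. Replace the first relation of (3.4) by

$$w_{\hat n}=(1-\beta_n)w_n+\beta_n\bar u-q_n.$$

The bound for $\|\mathcal Ax_N\|$ in Lemma 3.4 is unaffected. In Lemma 3.6, the new term changes $w_{\hat n}$ by $O(1/T)$, which (3.13) already allows. That lemma holds for any fixed $K$, so it remains valid. Moreover, $\hat n$ and $n+1$ now have the same label, so their integrand vanishes.

The slow trace satisfies (3.14) with $\eta_n=(1-\lambda)(\beta_n+\lambda)$ and $P_n^*=\beta_n/(\beta_n+\lambda)$. Hence (3.15) still holds. Also

$$w_{\hat n}=P_{n+1}-\frac{\lambda}{1-\lambda}(P_n-P_{n+1}).$$

The last term is $O(1/N)$ for all $n$, and $O(1/N^2)$ for $n\ge N/2$. So the slow trace has $M\gtrsim\omega$ on all pairs except those of the form $\{\hat n,n+1\}$, where its integrand is nonnegative. Add a small constant multiple of the trace of Lemma 3.6 and apply Lemma 3.4. □

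## 5 Examples

**Example 5.1** Consider the parameters $\alpha_n=1/(n+1)$ and $\delta_n=2n/(5n+4)$ of [13, Example 5.1], and the three distances compared there:

(i) Itakura–Saito: $h(x)=-\log x$, with $h'''(x)=-2/x^3$;

(ii) Kullback–Leibler: $h(x)=x\log x$, with $h'''(x)=-1/x^2$;

(iii) squared Euclidean: $h(x)=x^2/2$.

The first two kernels do not satisfy (B1) globally. However, the lower bound uses $h$ only near $\bar x$. Let $J\subset(0,\infty)$ be any compact interval with $\bar x$ in its interior. For small $\iota$, all the points $u,x_n,y_n,z_n$ with $n\le N$ lie in $J^m$, so we may take $C=J^m$.

Thus, for (i) and (ii) and every large $N$, some cocoercive problem has $\|x_N-y_N\|\ge cD$, although the constraint is never active up to that time. For (iii), with a small step-size, Proposition 3.10 gives $O(D/\sqrt N)$ on every unconstrained cocoercive problem.

**Example 5.2** Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. Under the hypotheses of Theorem 3.8,

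$$R_N\asymp N^{-\min\{a/2,\,1-a\}}.$$

The unique best exponent is $a=2/3$, which gives $R_N\asymp N^{-1/3}$. No sequence satisfying (B4) gives a better order.

## References

1. Azizian, W., F. Iutzeler, J. Malick, and P. Mertikopoulos. 2024. The rate of convergence of Bregman proximal methods: local geometry versus regularity versus sharpness. *SIAM Journal on Optimization* 34.
2. Cai, Y., G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. 2024. Fast last-iterate convergence of learning in games requires forgetful algorithms. *Advances in Neural Information Processing Systems* 37.
3. Chen, Z. 2026. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905.
4. Dafermos, C.M. 1979. The second law of thermodynamics and stability. *Archive for Rational Mechanics and Analysis* 70: 167–179.
5. Diakonikolas, J. 2020. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *Proceedings of COLT*.
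6. DiPerna, R.J. 1979. Uniqueness of solutions to hyperbolic conservation laws. *Indiana University Mathematics Journal* 28: 137–188.
7. Gorbunov, E., N. Loizou, and G. Gidel. 2022. Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *Proceedings of AISTATS*.
8. Halpern, B. 1967. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society* 73: 957–961.
9. Jolaoso, L.O., and Y. Shehu. 2021. Single Bregman projection method for solving variational inequalities in reflexive Banach spaces. *Applicable Analysis*.
10. Kirszbraun, M.D. 1934. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* 22: 77–108.
11. Korpelevich, G.M. 1976. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* 12: 747–756.
12. Lieder, F. 2021. On the convergence rate of the Halpern-iteration. *Optimization Letters* 15: 405–418.
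13. Okeke, C.C., A.U. Bello, and O.K. Oyewole. 2022. A strong convergence algorithm for solving pseudomonotone variational inequalities with a single projection. *The Journal of Analysis* 30: 965–987.
14. Ryu, E.K., A.B. Taylor, C. Bergeling, and P. Giselsson. 2020. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM Journal on Optimization* 30: 2251–2271.
15. Sabach, S., and S. Shtern. 2017. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization* 27: 640–660.
16. Tseng, P. 2000. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization* 38: 431–446.
17. Yoon, T., and E.K. Ryu. 2021. Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm. *Proceedings of ICML*.
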